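\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\pr}{\textup{pr}}
\newcommand{\rk}{\textup{rk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}

\title{Approximating H\"usler-Reiss tails with optimal rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}

A $d$-variate H\"usler-Reiss model corresponds to a Gaussian vector on a hyperplane. We determine how many dimensions of this hyperplane a H\"usler-Reiss approximation must use in order to reproduce the whole stable tail dependence function up to relative error $\eps$. In the worst case the answer is of exact order $\eps^{-2}(\log d)^3$, provided that $1/\eps$ is at most a fixed power of $\log d$. This order is attained by a sample covariance matrix, and non-Gaussian approximations can save at most one logarithm. For spatial models with a power variogram a bounded rank suffices, whereas principal component analysis can require a rank proportional to $d$.

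\end{abstract}


\section{Introduction}

Let $\mathbf{X}=(X_1,\ldots,X_d)$ have unit exponential margins and lie in the domain of attraction of a multivariate extreme value distribution. The chance that at least one component exceeds a high threshold is governed by the {\it stable tail dependence function}
$$
	\ell(\bx)=\lim_{r\to\infty} e^{r}\,\pr(X_i>r-\log x_i \text{ for some } i),\quad \bx\in[0,\infty)^d.
$$
When $d$ is large, one would like to replace $\ell$ by a model driven by few factors. Existing proposals include the following two kinds.
\begin{enumerate}
\item
	{\bf Factors on a heavy-tailed scale}: \cite{CT2019} and \cite{DS2021} apply principal component analysis to the angular component, \cite{RJ2024} use max-linear projections, and \cite{BB2026} study latent linear factor models.
\item
	{\bf Factors on a hyperplane}: \cite{W2024} encodes the tail of an asymptotically dependent $\mathbf X$ by a {\it profile random vector} $\bU$ whose components sum to zero. The models of \cite{HR1989}, singular ones included, have Gaussian profiles. She proposes to approximate them by Gaussian profiles of lower rank, obtained by keeping the leading principal components of $\bU$.
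\end{enumerate}

The second proposal raises a question that does not seem to have been studied: how low can the rank be if the approximation has to get the tail probabilities right? In this paper we answer it up to constant factors. Let $\rk_\eps(\Gamma)$ be the smallest rank of a H\"usler-Reiss model whose stable tail dependence function is everywhere within a factor $e^{\pm\eps}$ of that of the model with variogram $\Gamma$. We show that for each $\kappa>0$ and all large $d$,
\begin{equation}\label{eq:main}
	\max_{\Gamma}\ \rk_\eps(\Gamma)\ \asymp\ \frac{(\log d)^3}{\eps^2},\qquad (\log d)^{-\kappa}\le\eps\le\frac13,
\end{equation}
where the maximum is over all $d\times d$ variograms and the constants depend only on $\kappa$. If the approximating profile may have any distribution, a rank of order $\eps^{-2}(\log d)^2$ is still necessary. Principal components can be far from these bounds. We give a model for which a bounded rank suffices, yet at least $(1-8\eps)(d-1)$ principal components are needed.

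The closest work in extremes concerns the stability of H\"usler-Reiss models. \cite{CS2024} show that $\ell$ increases with the variogram. \citet[Corollary~3.3]{MS2026} bound the change in $\ell$ by a sum of $d(d-1)/2$ bivariate changes, and they also relate the rank to the order of the margins that identify the model. \cite{EAR2026} sparsify H\"usler-Reiss graphical models, at full rank, with multiplicative control of the variogram. For the upper bound in \eqref{eq:main} we prove a stability inequality whose constant is only logarithmic in $d$ and combine it with the random projections of \cite{JL1984}.

The lower bound is the main part of the paper. Random projections are known to be optimal for preserving distances \citep{LN2017,AK2017}, and we adopt the strategy of these authors, which is to count configurations. Their results do not apply directly. The exponent $3$ comes from variogram entries of order $\log d$, and changing one such entry by a constant has almost no effect on $\ell$. We need many configurations that differ, with a common sign, on all pairs within a large set of components.

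\subsection*{Notation}

Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm and $[d]=\{1,\ldots,d\}$. We write $\one_A$ for the indicator vector of a set $A$, $\one$ for the vector of ones, and $H=\one\one^T-I$. Inequalities between matrices are entrywise, and an inequality holds {\it on $A$} if it holds for the entries in $A\times A$. The vector $\boldsymbol\xi$ has independent standard normal components, $\phi$ is its density, and $\Phi$ is the univariate standard normal distribution function. Logarithms are natural. All proofs are in Appendix~\ref{sec:proofs}.


\section{Background on profile random vectors} \label{sec:background}

A profile random vector is a random vector $\bU$ with $\bU^T\one=0$ and $E\{e^{\max(\bU)}\}<\infty$. It describes the tail obtained by adding one independent unit exponential variable to all components of $\bU$ \citep{W2024}. After the margins are standardized, this tail has stable tail dependence function
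\begin{equation}\label{eq:stdf}
	\ell_{\bU}(\bx)=E\left\{\max_{i}\ x_i\,\frac{e^{U_i}}{E(e^{U_i})}\right\}.
\end{equation}
The {\it rank} of $\bU$ is the dimension of the affine hull of its support.

A {\it variogram} is a matrix with entries $\Gamma_{ij}=\|\ba_i-\ba_j\|^2$ for some points $\ba_1,\ldots,\ba_d$ in a Euclidean space $\mathbb R^q$. By its {\it rank} we mean the dimension of the affine hull of these points. The H\"usler-Reiss model with variogram $\Gamma$ is given by
\begin{equation}\label{eq:hr}
	\ell_\Gamma(\bx)=E\left(\max_i\ x_i\,e^{\ba_i^T\boldsymbol\xi-\|\ba_i\|^2/2}\right)=\int_{\mathbb R^q}\max_i\ x_i\,\phi(\by-\ba_i)\,d\by .
\end{equation}
Its profile is Gaussian and has the same rank as $\Gamma$ \citep[Proposition~5.1]{W2024}. Conversely, for a Gaussian profile with any mean, \eqref{eq:stdf} equals $\ell_\Gamma$ with $\Gamma_{ij}=\textup{var}(U_i-U_j)$. We use the bivariate formula
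\begin{equation}\label{eq:pair}
	\ell_\Gamma(\one_{\{i,j\}})=2\Phi(\Gamma_{ij}^{1/2}/2)
\end{equation}
and the ordering
\begin{equation}\label{eq:order}
	\Gamma\le\Gamma'\quad\Longrightarrow\quad \ell_\Gamma(\bx)\le\ell_{\Gamma'}(\bx),\quad \bx\in[0,\infty)^d,
\end{equation}
which is valid for variograms of all ranks; see \citet[Theorem~4.7]{CS2024} and \citet[Corollary~3.3]{MS2026}.

We measure the error of an approximation by
$$
	\Delta(\ell,\ell')=\sup_{\bx\ne\mathbf0}\,|\log\ell(\bx)-\log\ell'(\bx)|.
$$
This is equivalent to using the Kolmogorov distance between the extreme value distributions $G(\bz)=\exp\{-\ell(e^{-\bz})\}$ and $G'(\bz)=\exp\{-\ell'(e^{-\bz})\}$, since
$$
	\tfrac14\min\{\Delta(\ell,\ell'),1\}\le\sup_{\bz}|G(\bz)-G'(\bz)|\le e^{-1}\Delta(\ell,\ell').
$$
Indeed, if $\ell$ and $\ell'$ take the values $c$ and $ce^\delta\ge c$, then $G$ and $G'$ differ by $\int_0^\delta ce^u\exp(-ce^u)\,du$, and for the lower bound homogeneity allows us to take $c=1/e$.

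\begin{definition}
Let $\Gamma$ be a variogram and $\eps>0$. Then $\rk_\eps(\Gamma)$ is the smallest rank of a variogram $\Gamma'$ with $\Delta(\ell_\Gamma,\ell_{\Gamma'})\le\eps$, and $\rk^*_\eps(\Gamma)$ is the smallest rank of a profile random vector $\bU$, Gaussian or not, with $\Delta(\ell_\Gamma,\ell_{\bU})\le\eps$.
\end{definition}

Clearly $\rk^*_\eps(\Gamma)\le\rk_\eps(\Gamma)\le d-1$. Neither definition requires the approximating profile to be a linear image of the original one.


\section{The optimal rank} \label{sec:rank}

\subsection{Upper bound}

The first proposition converts a relative error in the variogram into a relative error in the tail.

\begin{proposition}\label{prop:stab}
Let $\Gamma$ and $\Gamma'$ be $d\times d$ variograms with $\Gamma'\le\lambda\Gamma$ for some $\lambda\ge1$. Then
$$
	\ell_{\Gamma'}(\bx)\le\lambda^{(\log d)/2}\,\ell_\Gamma(\bx),\quad\bx\in[0,\infty)^d.
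$$
\end{proposition}

The random projection that we combine with it is a familiar statistic, the variogram of a sample covariance matrix of profiles.

\begin{proposition}\label{prop:upper}
Let $d\ge2$, $0<\eps\le1/3$, and let $p\ge5\eps^{-2}(\log d)^3$ be an integer. Take $p+1$ independent copies of the profile $\bU$ of the H\"usler-Reiss model with variogram $\Gamma$, and let $\hat\Gamma_{ij}$ be the unbiased sample variance of $U_i-U_j$. Then $\hat\Gamma$ is a variogram of rank at most $p$ and
$$
	\pr\{\Delta(\ell_\Gamma,\ell_{\hat\Gamma})\le\eps\}\ge1-1/d.
$$
In particular, $\rk_\eps(\Gamma)\le\lceil5\eps^{-2}(\log d)^3\rceil$.
\end{proposition}

No assumption is made on the eigenvalues of the covariance matrix or on the strength of dependence.

\subsection{Lower bound}

The proof of Proposition~\ref{prop:upper} also shows that a rank of order $\eps^{-2}\log d$ suffices to match all bivariate margins. Our main result is that the joint distribution does require the two further logarithms.

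\begin{proposition}\label{prop:lower}
For every $\kappa>0$ there are $c>0$ and $d_0$ such that, whenever $d\ge d_0$ and $(\log d)^{-\kappa}\le\eps\le1/3$,
\begin{align}
	\max_\Gamma\ \rk_\eps(\Gamma)&\ge c\,\eps^{-2}(\log d)^3,\label{eq:lower}\\
	\max_\Gamma\ \rk^*_\eps(\Gamma)&\ge c\,\eps^{-2}(\log d)^2,\label{eq:lower:star}
\end{align}
where the maxima are over all $d\times d$ variograms.
\end{proposition}

The proof compares models through their values at random thresholds. For a set of components $A$ and $t\ge0$, put
$$
	\Psi_{A,t}(\ell)=\log E\left\{\ell\left(\one_A\, e^{\sqrt t\,\boldsymbol\xi-t/2}\right)\right\},
$$
where the argument of $\ell$ is formed componentwise. Giving each point in \eqref{eq:hr} an additional coordinate of its own, equal to $\sqrt t$, shows that
\begin{equation}\label{eq:nugget}
	\Psi_{A,t}(\ell_\Gamma)=\log\ell_{\Gamma+2tH}(\one_A).
\end{equation}
For an integer $k$ and $0<s\le k$, let $\mathcal T=\{k/16+us: u\in\mathbb Z,\ 0\le u<3k/s\}$, so that $|\mathcal T|\le4k/s$, and define
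$$
	D(\ell,\ell')=\max_{|A|=2^k,\ t\in\mathcal T}|\Psi_{A,t}(\ell)-\Psi_{A,t}(\ell')|.
$$
This is a pseudometric and $D\le\Delta$. It detects a small change in large variogram entries if the change occurs throughout a large set.

\begin{lemma}\label{lem:clique}
Let $k\ge16$ and $0<s\le k$. If two variograms satisfy $\Gamma\le(k/8)H$ and $\Gamma'\ge\Gamma+2sH$ on a set of $2^k$ components, then $D(\ell_\Gamma,\ell_{\Gamma'})\ge s/20$.
\end{lemma}

The next lemma supplies many variograms that differ in this way. They have $n$ components, where $\log n$ is of order $k$, and each component carries an order of $k^3/s^2$ bits.

\begin{lemma}\label{lem:packing}
For every integer $J\ge2$ there are constants $c_0\in(0,1)$, $C_0\ge1$ and $k_0$ with the following property. Let $k\ge k_0$ be even, let $m\in[k]$, and put
$$
	N=km^{J-1},\qquad s=c_0(k^3/N)^{1/2}.
$$
Then for some $n$ with $2^{10k}\le n\le e^{C_0k}$ there is a family $\mathcal F$ of at least $e^{nN/20}$ variograms such that
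\begin{enumerate}
\item[(a)] each $\Gamma\in\mathcal F$ is generated by $n$ points of norm $k^{1/2}/4$ and satisfies $\Gamma\le(k/8)H$;
\item[(b)] any two members of $\mathcal F$ can be labelled $\Gamma$ and $\Gamma'$ so that $\Gamma'\ge\Gamma+2sH$ on some set of $2^k$ components.
\end{enumerate}
\end{lemma}

We take $k$ of order $\log d$ and $s$ of order $\eps$. Proposition~\ref{prop:lower} then follows by showing that there are too few models of low rank, up to small differences in $D$, to approximate every member of $\mathcal F$.

\begin{remark}
Propositions~\ref{prop:upper} and~\ref{prop:lower} together prove \eqref{eq:main}. For non-Gaussian approximations they leave a gap of one factor $\log d$, which we have not closed. We also make no claim of sharpness when $\eps$ decays faster than every power of $\log d$. The constants have not been optimized, and the results are informative only for large $d$.
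\end{remark}


\section{Spatial models and principal component analysis} \label{sec:pca}

The variograms of Lemma~\ref{lem:packing} are combinatorial. Those of Brown-Resnick processes with a power variogram \citep{KSH2009} are much easier to approximate, and the rank need not grow with the number of sites at all.

\begin{proposition}\label{prop:spatial}
Let $q\ge1$, $0<\alpha<2$ and $\eps>0$. There is a constant $C(q,\alpha,\eps)$ such that, for every $d$ and all sites $\bz_1,\ldots,\bz_d\in\mathbb R^q$, the variogram $\Gamma_{ij}=\|\bz_i-\bz_j\|^\alpha$ satisfies $\rk_\eps(\Gamma)\le C(q,\alpha,\eps)$.
\end{proposition}

The approximating variogram comes from an embedding theorem of \cite{GK2015}, which extends a result of \cite{K1981} for $q=\alpha=1$. What we add is a stability bound that does not depend on the sites.

Principal component analysis does not find such an approximation, even for equally spaced sites on a line.

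\begin{proposition}\label{prop:pca}
Let $\Gamma_{ij}=|i-j|$, $i,j\in[d]$. For $1\le p\le d-1$, let $\Gamma^{(p)}$ be the variogram of the projection of the profile onto its first $p$ principal directions. This projection retains at least a fraction $1-2/p$ of the total variance, but
$$
	\Delta(\ell_\Gamma,\ell_{\Gamma^{(p)}})\ge\frac18\left(1-\frac p{d-1}\right).
$$
\end{proposition}

Thus $200$ components explain at least $99\%$ of the variance however large $d$ is, while an error of at most $\eps$ takes at least $(1-8\eps)(d-1)$ components. The total variance of the profile is $d^{-1}\sum_{i<j}\Gamma_{ij}$. Here it is dominated by distant pairs, which are nearly independent and for which the exact value of $\Gamma_{ij}$ hardly matters. Explained variance alone is therefore not a safe criterion for choosing the rank of a profile.


\appendix

\section{Proofs} \label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]

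By \eqref{eq:order} we may assume that $\Gamma'=\lambda\Gamma$. Fix $\bx\ne\mathbf0$. After discarding the indices with $x_i=0$, and keeping only the largest weight among coinciding points, we may assume that the $x_i$ are positive and the $\ba_i$ are distinct. A change of variables in \eqref{eq:hr} gives
$$
	L(\lambda):=\ell_{\lambda\Gamma}(\bx)=\left(\frac\lambda{2\pi}\right)^{q/2}\int\max_i\ x_i\,e^{-\lambda\|\by-\ba_i\|^2/2}\,d\by .
$$
Let $\bY$ have density $f(\by)=\max_ix_i\phi(\by-\ba_i)/L(1)$, and let $\iota$ be the index attaining the maximum at $\bY$. It is unique outside a finite union of hyperplanes. By dominated convergence,
$$
	\frac{L'(1)}{L(1)}=\frac{q-M}2,\qquad M:=E\|\bY-\ba_\iota\|^2=\int\frac{\|\nabla f\|^2}f.
$$
The logarithmic Sobolev inequality \citep{S1959,G1975} states that every density $f$ on $\mathbb R^q$ whose square root has a square-integrable weak gradient satisfies
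$$
	\int f\log f\le\frac12\int\frac{\|\nabla f\|^2}f-q-\frac q2\log(2\pi).
$$
In our case the left-hand side equals $-E\log\{L(1)/x_\iota\}-M/2-(q/2)\log(2\pi)$. Since $\pi_i:=\pr(\iota=i)\le x_i/L(1)$, we obtain
$$
	q-M\le E\log\{L(1)/x_\iota\}\le\sum_i\pi_i\log(1/\pi_i)\le\log d.
$$
Applying this to $\lambda\Gamma$ in place of $\Gamma$ gives $\lambda L'(\lambda)/L(\lambda)\le(\log d)/2$ for all $\lambda>0$, and integration completes the proof.

\end{proof}


\begin{proof}[Proof of Proposition~\ref{prop:upper}]

The matrix $\hat\Gamma$ is the variogram of the sample covariance matrix, which has rank at most $p$. Each $\hat\Gamma_{ij}$ is distributed as $\Gamma_{ij}\chi^2_p/p$. Put $\delta=2\eps/\log d\le1$. By Chernoff's bound,
$$
	\pr\{|\log(\chi_p^2/p)|>\delta\}\le e^{-p(e^\delta-1-\delta)/2}+e^{-p(e^{-\delta}-1+\delta)/2}\le2e^{-p\delta^2/6}\le2d^{-3}.
$$
Hence $e^{-\delta}\Gamma\le\hat\Gamma\le e^\delta\Gamma$ with probability at least $1-1/d$. On this event, Proposition~\ref{prop:stab} applied in both directions gives $\Delta(\ell_\Gamma,\ell_{\hat\Gamma})\le\delta(\log d)/2=\eps$.

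\end{proof}


\begin{proof}[Proof of Lemma~\ref{lem:clique}]

We have $\ell_{2tH}(\one_A)=E(\max_{i\in A}e^{\sqrt t\xi_i-t/2})$. Bounding the maximum by the Euclidean norm and using Jensen's inequality gives
\begin{equation}\label{eq:l2}
	\ell_{2tH}(\one_A)\le(|A|\,e^t)^{1/2}.
\end{equation}
Splitting the expectation according to the maximizing index gives, for any $i\in A$,
\begin{equation}\label{eq:indep}
	\ell_{2tH}(\one_A)=|A|\,\pr(\xi_j\le\xi_i+\sqrt t\text{ for all }j\in A)\ge|A|\left(1-\tfrac12|A|\,e^{-t/4}\right).
\end{equation}

Let $A$ be the set in the lemma and put $\psi(t)=\log\ell_{\Gamma+2tH}(\one_A)$. By \eqref{eq:order} and \eqref{eq:l2} with $t=k/8$,
$$
	\psi(k/16)\le(k\log2)/2+k/16\le0.41k.
$$
By \eqref{eq:order} and \eqref{eq:indep}, $\psi(t)\ge(k-1)\log2\ge0.61k$ for $t\ge3k$. The increments $\psi(t+s)-\psi(t)$, $t\in\mathcal T$, therefore add up to at least $k/5$. As $|\mathcal T|\le4k/s$, one of them is at least $s/20$. For this $t$, \eqref{eq:nugget} and \eqref{eq:order} yield
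$$
	\Psi_{A,t}(\ell_{\Gamma'})\ge\psi(t+s)\ge\Psi_{A,t}(\ell_\Gamma)+s/20 .
$$

\end{proof}


\begin{proof}[Proof of Lemma~\ref{lem:packing}]

We fix constants, depending only on $J$, in the following order:
\begin{gather*}
	c_1=6^{-J-1},\qquad\gamma=\frac{c_1^2}{8J^3},\qquad Q=\left\lceil\frac{J+3}\gamma\right\rceil,\qquad C_0=J(Q+1),\\
	C_1=(6C_0)^{1/2},\qquad\eta=\frac{c_1}{2C_1},\qquad c_0=\frac{\eta c_1}{64}.
\end{gather*}
Take $k_0\ge250$ with $2^{k_0}\ge24J$. Let $m_1=k$, $m_2=\cdots=m_J=m$ and $\Lambda=[m_1]\times\cdots\times[m_J]$, so that $|\Lambda|=N$. A {\it box} is a set $R=R_1\times\cdots\times R_J$ with $R_u\subseteq[m_u]$. There are at most $2^{Jk}$ boxes. For an array $\zeta\in\mathbb R^\Lambda$, write $\zeta(R)=\sum_{\tau\in R}\zeta_\tau$.

\medskip\noindent{\it Step 1: a box with a large sum.}
Let $\zeta\in\{-1,0,1\}^\Lambda$ have at least $N/4$ nonzero entries. We claim that some box satisfies
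\begin{equation}\label{eq:box}
	|R_1|\le k/2,\qquad|\zeta(R)|\ge c_1(kN)^{1/2}.
\end{equation}
The argument is that of the mixed-norm inequalities of \cite{L1930} and \cite{BH1931}. Take independent uniform signs $\beta_{u,j}$, $2\le u\le J$, $j\in[m_u]$, and put
$$
	V_i=\sum_{\tau:\,\tau_1=i}\zeta_\tau\prod_{u=2}^J\beta_{u,\tau_u},\quad i\in[k].
$$
Then $E(V_i^2)=n_i$, where $n_i\le N/k$ is the number of nonzero entries with $\tau_1=i$. By the inequality of \cite{B1970} for polynomials of degree $J-1$ in independent signs, $E(V_i^4)\le9^{J-1}n_i^2$. H\"older's inequality then gives $E|V_i|\ge3^{1-J}n_i^{1/2}\ge3^{1-J}n_i(k/N)^{1/2}$. So for some choice of signs, with $\beta_{1,i}\in\{-1,1\}$ the sign of $V_i$,
$$
	\sum_\tau\zeta_\tau\prod_{u=1}^J\beta_{u,\tau_u}=\sum_i|V_i|\ge3^{1-J}(kN)^{1/2}/4.
$$
Split each $[m_u]$ according to the signs $\beta_{u,j}$, and split $[m_1]$ further into its first and second half. The left-hand side becomes a signed sum of $2^{J+1}$ box sums with $|R_1|\le k/2$. Since $3^{1-J}2^{-J-3}\ge c_1$, this proves \eqref{eq:box}.

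\medskip\noindent{\it Step 2: the variograms.}
The components are indexed by {\it words} $w=(w_{u,j}:u\in[J],\,j\in[m_u])$, where each letter $w_{u,j}$ ranges over an alphabet of size $L_u=2^{\lceil Qk/m_u\rceil}$. The number $n$ of words satisfies $2^{10k}\le2^{JQk}\le n\le2^{J(Q+1)k}\le e^{C_0k}$. For $\tau\in\Lambda$, let $w[\tau]=(w_{1,\tau_1},\ldots,w_{J,\tau_J})$. For two words $v$ and $w$, the set
$$
	R(v,w)=\{\tau\in\Lambda:v[\tau]=w[\tau]\}
$$
is the box with sides $R_u(v,w)=\{j:v_{u,j}=w_{u,j}\}$.

An {\it assignment} $\sigma$ attaches an array $\sigma^w\in\{-1,1\}^\Lambda$ to each word. Take an orthonormal system with one vector $\mathbf e_{\tau,\omega}$ for each $\tau\in\Lambda$ and each $J$-tuple of letters $\omega$, and one further vector $\mathbf e_w$ for each word. Define
$$
	\ba_w=\left(\frac k{64N}\right)^{1/2}\sum_{\tau\in\Lambda}(1+\eta\sigma^w_\tau)\,\mathbf e_{\tau,w[\tau]}+\rho_w\mathbf e_w,
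$$
where $\rho_w\ge0$ is chosen so that $\|\ba_w\|^2=k/16$. This is possible because $\eta<1$. The variogram of these points is
\begin{equation}\label{eq:gamma}
	\Gamma^\sigma_{vw}=\frac k8-\frac k{32N}\sum_{\tau\in R(v,w)}(1+\eta\sigma^v_\tau)(1+\eta\sigma^w_\tau),\quad v\ne w,
\end{equation}
and it has property (a).

\medskip\noindent{\it Step 3: the family.}
Call $\sigma$ {\it admissible} if
\begin{align}
	|\sigma^w(R)|&\le(2Jk|R|)^{1/2}&&\text{for all words $w$ and all boxes $R$},\label{eq:adm1}\\
	\Big|\sum_{\tau\in R(v,w)}\sigma^v_\tau\sigma^w_\tau\Big|&\le C_1(kN)^{1/2}&&\text{for all words $v\ne w$}.\label{eq:adm2}
\end{align}
By Hoeffding's inequality, a uniformly chosen array violates \eqref{eq:adm1} for some box with probability at most $2^{Jk}\cdot2e^{-Jk}\le1/2$. Draw the $\sigma^w$ independently and uniformly from the arrays that satisfy \eqref{eq:adm1}. This conditioning multiplies the probability of an event involving two arrays by at most $4$. Hence \eqref{eq:adm2} fails for a given pair with probability at most $8e^{-3C_0k}\le8n^{-3}$, and for some pair with probability at most $4/n\le1/2$. It follows that there are at least $2^{nN-n-1}$ admissible assignments.

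By Hoeffding's inequality again, at most $2^{nN}e^{-nN/18}$ assignments differ from a given one in fewer than $nN/3$ entries. A greedy selection therefore produces at least $2^{-n-1}e^{nN/18}\ge e^{nN/20}$ admissible assignments, any two of which differ in at least $nN/3$ entries. Here we used $N\ge250$. Let $\mathcal F$ consist of their variograms. It remains to prove (b), which also shows that these variograms are distinct.

\medskip\noindent{\it Step 4: a set of words sharing a box.}
Let $\sigma$ and $\sigma'$ be two of the selected assignments and put $\zeta^w=(\sigma^w-\sigma'^w)/2$. For at least $n/12$ words, $\zeta^w$ has at least $N/4$ nonzero entries, and Step~1 applies. By the pigeonhole principle, after interchanging $\sigma$ and $\sigma'$ if necessary, there is a single box $R$ with $|R_1|\le k/2$ such that
\begin{equation}\label{eq:good}
	\zeta^w(R)\ge c_1(kN)^{1/2}
\end{equation}
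for a fraction at least $2^{-Jk}/24$ of all words. Partition the words into classes according to their letters $w_{u,j}$ with $u\in[J]$ and $j\in R_u$. In some class $\mathcal C$, a fraction at least $2^{-Jk}/24$ of the words satisfy \eqref{eq:good}.

For $v,w\in\mathcal C$ we have $R_u(v,w)\supseteq R_u$ for all $u$. Call $v$ and $w$ {\it close} if $|R_u(v,w)\setminus R_u|>\gamma m_u$ for some $u$. Every word is close to itself, because $|R_1|\le k/2$. The unconstrained letters of a uniformly chosen word in $\mathcal C$ are independent and uniform, so the fraction of $\mathcal C$ that is close to a given word is at most
$$
	\sum_{u=1}^J2^{m_u}L_u^{-\gamma m_u}\le J\,2^{k-\gamma Qk}\le J\,2^{-(J+2)k}.
$$
Repeatedly pick a word of $\mathcal C$ that satisfies \eqref{eq:good} and delete all words close to it. This can be done at least $4^k/(24J)\ge2^k$ times. We obtain a set $A\subseteq\mathcal C$ of $2^k$ words that satisfy \eqref{eq:good}, no two of which are close.

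\medskip\noindent{\it Step 5: comparison on $A$.}
Let $v\ne w$ be in $A$. Classifying each $\tau\in R(v,w)\setminus R$ by the first $u$ with $\tau_u\notin R_u$ splits this set into $J$ disjoint boxes, each with at most $\gamma N$ elements. The bound \eqref{eq:adm1} is inherited by $\zeta^w$, so
$$
	\zeta^w\{R(v,w)\}\ge c_1(kN)^{1/2}-J(2Jk\gamma N)^{1/2}=\tfrac12c_1(kN)^{1/2},
$$
and the same holds for $\zeta^v$. Expanding the product in \eqref{eq:gamma} and using \eqref{eq:adm2} for both assignments,
$$
	\Gamma^{\sigma'}_{vw}-\Gamma^\sigma_{vw}\ge\frac k{32N}\,(2\eta c_1-2\eta^2C_1)(kN)^{1/2}=\frac{\eta c_1}{32}\left(\frac{k^3}N\right)^{1/2}=2s.
$$

\end{proof}


\begin{proof}[Proof of Proposition~\ref{prop:lower}]

Throughout, constants depend only on $\kappa$, and $d$ is sufficiently large.

\medskip\noindent{\it Step 1: reduction to counting.}
Fix an integer $J>2\kappa+3$ and take $c_0$ and $C_0$ from Lemma~\ref{lem:packing}. Let $k$ be the largest even integer with $e^{(C_0+1)k}\le d$, so that $k\asymp\log d$ and $1/\eps=O(k^\kappa)$. Put
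$$
	m=\left\lfloor\left(\frac{c_0k}{200\eps}\right)^{2/(J-1)}\right\rfloor .
$$
Then $1\le m\le k$, and the parameters of Lemma~\ref{lem:packing} satisfy
\begin{equation}\label{eq:param}
	N\asymp\eps^{-2}k^3,\qquad N\le k^J,\qquad200\eps\le s\le k.
\end{equation}

Extend each $\Gamma\in\mathcal F$, with points $\ba_1,\ldots,\ba_n$, to a $d\times d$ variogram as follows. Add the origin, and for each $w\in[n]$ add the points that divide the segment from the origin to $\ba_w$ into $\lceil k^{1/2}/4\rceil$ equal steps. These steps have length at most $1$. We have now used at most $1+n\lceil k^{1/2}/4\rceil\le d$ points, and we fill up with copies of the origin.

Suppose that each extended variogram has an approximation of rank at most $p$ with error $\Delta\le\eps$. By \eqref{eq:param} we may assume that $1\le p\le N$. From now on, $D$ is computed from the first $n$ components. By Lemmas~\ref{lem:clique} and~\ref{lem:packing}, the approximations of two different members of $\mathcal F$ satisfy
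$$
	D\ge s/20-2\eps\ge s/25.
$$
We will give each approximation a code such that equal codes imply $D<s/25$. The number of possible codes must then be at least $e^{nN/20}$.

\medskip\noindent{\it Step 2: Gaussian approximations.}
Represent an approximating variogram by points in $\mathbb R^p$, with the component corresponding to the origin placed at $\mathbf0$. Let $\bb_w$ be the point corresponding to $\ba_w$. Since $e^{1/3}\Phi(1/2)<\Phi(2)$, formula \eqref{eq:pair} shows that each step has length at most $4$ in the approximation. Hence $\|\bb_w\|\le4\lceil k^{1/2}/4\rceil\le2k^{1/2}$.

We use the randomized rounding of \citet[Section~4]{AK2017}. Put
$$
	h=c_2(k/N)^{1/2},\qquad c_2=\frac{c_0}{4000(2C_0)^{1/2}}.
$$
Round every coordinate of every $\bb_w$ to one of the two nearest multiples of $h$, independently and without bias. The rounded points satisfy $\|\hat\bb_w\|\le\|\bb_w\|+hp^{1/2}\le3k^{1/2}$. For a fixed vector $\bz$, Hoeffding's inequality gives
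$$
	\pr\{|\bz^T(\hat\bb_w-\bb_w)|>h\|\bz\|(2\log n)^{1/2}\}\le2n^{-4}.
$$
For $v\ne w$, apply this to both terms of
$$
	\hat\bb_v^T\hat\bb_w-\bb_v^T\bb_w=\bb_w^T(\hat\bb_v-\bb_v)+\hat\bb_v^T(\hat\bb_w-\bb_w),
$$
conditioning on $\hat\bb_v$ in the second. A union bound shows that some rounding satisfies
$$
	|\hat\bb_v^T\hat\bb_w-\bb_v^T\bb_w|\le5h(2k\log n)^{1/2}\le s/800\quad\text{for all }v\ne w.
$$
The code consists of these points $\hat\bb_w$ and the integers $\lfloor400\|\bb_w\|^2/s\rfloor$, $w\in[n]$.

If two approximations $\tilde\Gamma$ and $\tilde\Gamma'$ have the same code, then their inner products and squared norms differ by at most $s/400$, so their entries on $[n]$ differ by at most $s/100$. For $t\in\mathcal T$, the off-diagonal entries of $\tilde\Gamma+2tH$ and $\tilde\Gamma'+2tH$ are at least $k/8$, and hence agree within a factor $1+0.08s/k$. By \eqref{eq:nugget} and Proposition~\ref{prop:stab}, applied to margins of dimension $2^k$,
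$$
	D(\ell_{\tilde\Gamma},\ell_{\tilde\Gamma'})\le\frac{k\log2}2\cdot\frac{0.08s}k<\frac s{25}.
$$

The cubes of side $h$ centred at the possible values of $\hat\bb_w$ have disjoint interiors and lie in a ball of radius $4k^{1/2}$, whose volume is at most $(32\pi ek/p)^{p/2}$. Counting codes therefore gives
$$
	\frac N{20}\le\frac p2\log\left(\frac{32\pi eN}{c_2^2\,p}\right)+\log\left(1+\frac{1600k}s\right).
$$
The last term is $O(\log N)$, and so at most $N/40$. Since $x\log(1/x)\to0$ as $x\downarrow0$, the ratio $p/N$ is bounded below by a positive constant. In view of \eqref{eq:param}, this proves \eqref{eq:lower}.

\medskip\noindent{\it Step 3: discretizing an arbitrary approximation.}
Now let the approximation be any profile $\bU$ of rank at most $p$. Put $f_w=e^{U_w}/E(e^{U_w})$, $f_*=\max_{w\in[n]}f_w$ and $\theta=E(f_*)=\ell_{\bU}(\one_{[n]})$. By Lemma~\ref{lem:packing}(a), \eqref{eq:order} and \eqref{eq:l2},
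$$
	\theta\le e^\eps(ne^{k/16})^{1/2}\le2^kn^{1/2}\le n^{0.6}.
$$
Let $\bY$ have the law of $\{\log(\theta f_w/f_*)\}_{w\in[n]}$ under the probability measure with density $f_*/\theta$. Then $\max(\bY)=\log\theta$, and $\bY$ lies in a linear space of dimension at most $p+2$ that contains $\one$. By \eqref{eq:stdf}, for $A\subseteq[n]$ with $|A|=2^k$,
$$
	\exp\{\Psi_{A,t}(\ell_{\bU})\}=E\{g_{A,t}(\bY)\},\qquad g_{A,t}(\by):=E\left(\max_{w\in A}e^{y_w+\sqrt t\xi_w-t/2}\right).
$$
The variable $g_{A,t}(\bY)$ has mean at least $1$ and is bounded by $2^k\theta\le n^{0.7}$.

Let $Y$ be an $n\times n$ matrix whose columns are independent copies of $\bY$, and let $\bar g_{A,t}(Y)$ be the average of $g_{A,t}$ over the columns. By the multiplicative Chernoff bound, its relative deviation from its mean exceeds $\eps/2$ with probability at most $2\exp(-\eps^2n^{0.3}/12)$. There are at most $(4k/s)\exp(n^{0.1}\log n)$ pairs $(A,t)$, and $1/\eps$ is bounded by a power of $\log n$. Hence some realization has relative deviation at most $\eps/2$ for all pairs. Let $\mathcal Z=\eps\mathbb Z\cap[-2\log n,2\log n]$. After adding a sufficiently small constant to all entries, we obtain a matrix $Y$ of rank at most $p+2$, with all entries below $\log n$ and none in $\mathcal Z$, such that
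\begin{equation}\label{eq:sample}
	|\log\bar g_{A,t}(Y)-\Psi_{A,t}(\ell_{\bU})|\le\eps\quad\text{for all }(A,t).
\end{equation}

\medskip\noindent{\it Step 4: counting the discretizations.}
The code of $\bU$ is the list of signs of $Y_{wj}-z$ for $w,j\in[n]$ and $z\in\mathcal Z$. If $Y$ and $Y'$ have the same code, then $e^{Y_{wj}}\le e^\eps e^{Y'_{wj}}+2n^{-2}$ for all $w$ and $j$. As $\bar g_{A,t}(Y')\ge e^{-\eps}$ and $2^{k+1}n^{-2}\le\eps$,
$$
	\bar g_{A,t}(Y)\le e^\eps\,\bar g_{A,t}(Y')+2^{k+1}n^{-2}\le e^{2\eps}\,\bar g_{A,t}(Y').
$$
By symmetry and \eqref{eq:sample}, equal codes imply $D\le4\eps<s/25$.

We count the codes in the way that \cite{AFR1985} count sign matrices of low rank. The theorem of \cite{W1968} states that $K$ real polynomials of degree at most $2$ in $\nu\le K$ variables have at most $(8eK/\nu)^\nu$ sign patterns without zeros. Writing $Y$ as the product of an $n\times(p+2)$ and a $(p+2)\times n$ matrix, we can apply it with $\nu=2n(p+2)$ and $K=n^2|\mathcal Z|$. By \eqref{eq:param} we have $8e\le\nu\le K\le n^3$, so there are at most $n^{6n(p+2)}$ codes. Consequently
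$$
	p+2\ge\frac N{120\log n}\ge\frac N{120C_0k},
$$
which proves \eqref{eq:lower:star}.

\end{proof}


\begin{proof}[Proof of Proposition~\ref{prop:spatial}]

Theorem~1.2 of \cite{GK2015} states that, for $0<a<1$ and $0<\delta<1/4$, every finite Euclidean set $S$ admits a map $T:S\to\mathbb R^p$ with
$$
	\|\bz-\bz'\|^a\le\|T(\bz)-T(\bz')\|\le(1+\delta)\|\bz-\bz'\|^a,\quad\bz,\bz'\in S,
$$
where $p$ is bounded in terms of $a$, $\delta$ and the doubling dimension of $S$. The doubling dimension of a subset of $\mathbb R^q$ is $O(q)$. Taking $a=\alpha/2$, we obtain for each $\lambda>1$ a variogram $\Gamma'$ with $\Gamma\le\Gamma'\le\lambda\Gamma$ whose rank is bounded in terms of $q$, $\alpha$ and $\lambda$. By \eqref{eq:order} it suffices to show that $\ell_{\lambda\Gamma}(\bx)/\ell_\Gamma(\bx)\to1$ as $\lambda\downarrow1$, uniformly in $d$, the sites and $\bx\ne\mathbf0$.

Let $B$ be a continuous centred Gaussian field on $\mathbb R^q$ with $B(\mathbf0)=0$ and $E[\{B(\bu)-B(\bu')\}^2]=\|\bu-\bu'\|^\alpha$. Put
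$$
	W(\bu)=B(\bu)-\|\bu\|^\alpha/2,\qquad F(\bu)=e^{W(\bu)}\Big/\int e^{W(\by)}\,d\by.
$$
By self-similarity, $\sum_{j\ge1}2^{-j\alpha}\sup_{\|\bu\|\le2^j}|B(\bu)|$ has finite mean. Thus $B(\bu)=o(\|\bu\|^\alpha)$ as $\|\bu\|\to\infty$, and the integral is finite, almost surely. We use a change of measure as in \cite{DY2014} and \cite{DM2015}. Under the probability measure with density $e^{W(\by)}$, the field $W(\cdot)-W(\by)$ has the original law of $W(\cdot-\by)$, so $F$ has the original law of $F(\cdot-\by)$. Let $x(\cdot)$ be a nonnegative function with finite support or the indicator of a closed ball. Inserting $1=\int F(\by)\,d\by$ gives
\begin{equation}\label{eq:m3}
	E\Big\{\sup_\bu x(\bu)e^{W(\bu)}\Big\}=\int E\Big\{e^{W(\by)}\sup_\bu x(\bu)F(\bu)\Big\}d\by=\int E\Big\{\sup_\bu x(\bu)F(\bu-\by)\Big\}d\by .
\end{equation}
For $1\le\rho\le2$, the sites $\rho\bz_i$ have variogram $\rho^\alpha\Gamma$, and therefore
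\begin{equation}\label{eq:dilate}
	\rho^{-q}\ell_{\rho^\alpha\Gamma}(\bx)=\int E\left[\max_i\ x_iF\{\rho(\bz_i-\by)\}\right]d\by .
\end{equation}

Let $K$ be the closed unit ball, with volume $|K|$ and indicator function $1_K$, and put
$$
	V(\bx)=\int\max_i\ x_i1_K(\bz_i-\by)\,d\by,\qquad g_\rho(\bu)=\sup_{\bu'\in\bu+K}|F(\rho\bu')-F(\bu')|.
$$
Then $|F(\rho\bu')-F(\bu')|\le|K|^{-1}\int1_K(\bu'-\bu)g_\rho(\bu)\,d\bu$ and $F\ge1_K\inf_KF$. Substituting these bounds in \eqref{eq:dilate} yields
$$
	|\rho^{-q}\ell_{\rho^\alpha\Gamma}(\bx)-\ell_\Gamma(\bx)|\le\frac{V(\bx)}{|K|}\,E\int g_\rho(\bu)\,d\bu,\qquad\ell_\Gamma(\bx)\ge V(\bx)\,E\big(\inf_KF\big).
$$
Neither expectation depends on the sites or on $\bx$, and the second is positive. It remains to show that the first tends to zero as $\rho\downarrow1$.

By continuity, $g_\rho\to0$ pointwise. Moreover $g_\rho(\bu)\le F^*(\rho\bu)+F^*(\bu)$, where $F^*(\bu)=\sup_{\bu+2K}F$ is continuous. By \eqref{eq:m3}, $E\int F^*=E(\sup_{2K}e^W)$, which is finite because the supremum of a continuous Gaussian field on a compact set has exponential moments of all orders. The dominating functions converge pointwise to $2F^*$, and their expected integrals $(\rho^{-q}+1)E\int F^*$ converge to that of the limit. The generalized dominated convergence theorem completes the proof.

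\end{proof}


\begin{proof}[Proof of Proposition~\ref{prop:pca}]

The increments $U_{i+1}-U_i$ of the profile are uncorrelated with unit variance, and $\bU^T\one=0$. Its covariance matrix $\Sigma$ is therefore the pseudo-inverse of the path Laplacian $L$, defined by $\bu^TL\bu=\sum_{i<d}(u_{i+1}-u_i)^2$. The nonzero eigenvalues of $\Sigma$ are
$$
	\frac1{4\sin^2\{\pi j/(2d)\}}\le\frac{d^2}{4j^2},\quad j=1,\ldots,d-1,
$$
and $\textup{tr}(\Sigma)=d^{-1}\sum_{i<j}|i-j|=(d^2-1)/6$. The discarded eigenvalues sum to at most $d^2/(4p)\le2\,\textup{tr}(\Sigma)/p$, which proves the first claim.

Let $\Sigma^{(p)}$ be the covariance matrix of the projection. Since $L$ and $\Sigma$ have the same eigenvectors and reciprocal nonzero eigenvalues,
$$
	\sum_{i<d}\Gamma^{(p)}_{i,i+1}=\textup{tr}(L\Sigma^{(p)})=p.
$$
Hence $\Gamma^{(p)}_{i,i+1}\le b:=p/(d-1)$ for some $i$, while $\Gamma_{i,i+1}=1$. The derivative of $\log\Phi$ exceeds $1/2$ on $[0,1/2]$, so \eqref{eq:pair} gives
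$$
	\Delta(\ell_\Gamma,\ell_{\Gamma^{(p)}})\ge\log\Phi(1/2)-\log\Phi(b^{1/2}/2)\ge\frac{1-b^{1/2}}4\ge\frac{1-b}8 .
$$

\end{proof}


\end{document}
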